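# The Price of Determinism in Large-Scale Latent Semantic Indexing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomised algorithms can compute a $(1+\varepsilon)$-approximate rank $k$ truncated SVD of an $m\times n$ matrix, $m\ge n$, with memory or communication linear in $m$. We ask when randomness can be removed. Our main result is that, if the matrix is the sum of two matrices held at different sites, the deterministic communication cost is $\Theta(m\min\{n,\sqrt{nk/\varepsilon}\})$ words. For square matrices and fixed $k\ge2$ and $\varepsilon$, this is $n^{3/2}$. We also treat the two neighbouring cases. If every entry arrives whole, in any order, then $O(k)$ deterministic passes and nearly linear memory suffice. If the entries arrive as unit increments, then the number of passes times the memory must be $\Omega(mn)$.

## 1 Introduction

A collection of $m$ documents over $n$ terms is described by a matrix $A\in\mathbb R^{m\times n}$ of counts or weights. We take $m\ge n$. Latent Semantic Indexing (LSI) replaces $A$ by its best rank $k$ approximation $A_k$. At large scale one settles for an *$\varepsilon$-solution*: a matrix $U\in\mathbb R^{m\times k}$ with orthonormal columns such that

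$$\|A-UU^TA\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2 .\tag{1}$$

Randomised sketches achieve (1) with $O(m+n)$ words for fixed $k$ and $\varepsilon$, no matter how the data are ordered or divided [4, 5].

Zhang and Zhu [21] sought an algorithm with the same memory and no randomness. They replaced the random columns of Drineas, Kannan and Mahoney [8] by the $s$ longest columns, and proved an additive error bound.

However, this rule does not give (1). Take $k=1$, $s$ orthogonal columns of length 2, and $n-s$ copies of a unit column orthogonal to them. The rule has squared error at least $n-s$, while the optimum is at most $4s$. The deterministic Frequent Directions algorithm [11] does give (1), but it must be handed complete rows or columns. So the question behind [21] remains: what does determinism cost when the data are not so conveniently arranged?

In this paper, we show that the answer depends on how each *entry* is divided.

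| Presentation of $A$ | Deterministic cost of (1) |
|---|---|
| Each nonzero entry arrives whole, in any order | $O(k)$ passes, memory $O(m(k/\varepsilon)^2\log^3m)$ |
| $A=X+Y$, with $X$ and $Y$ at two sites | $\Theta(m\min\{n,\sqrt{nk/\varepsilon}\})$ words of communication |
| Entries arrive as unit increments | passes $\times$ memory $=\Omega(mn/(1+\varepsilon))$ bits |

The middle line is our main result. It is tight up to an absolute constant in $m$, $n$, $k$, $\varepsilon$ and the word length. For $k/\varepsilon\le n$, the cost is the geometric mean of the input size $mn$ and the randomised one-pass sketch size $mk/\varepsilon$. Both lower bounds hold for nonnegative integer counts and all $2\le k\le n/2$.

Section 2 fixes the models and tools. Section 3 presents the algorithms, and Section 4 analyses them. Section 5 proves the lower bounds. Section 6 reviews related work, and Section 7 concludes.

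## 2 Preliminary

We write $|\cdot|$ for Euclidean length and $\|\cdot\|_2$ for the spectral norm. The rows of $A$ are $A^{(i)}$ and its columns are $A_{(j)}$. Put $\tau_j(A)=\|A-A_j\|_F^2$, with $A_0=0$, and $\tau=\tau_k(A)$. Multiplying by an orthogonal projector does not increase $\tau_j$. Unless stated otherwise, $0<\varepsilon\le1$.

We use three models.

- An **entry stream** lists each nonzero $(i,j,A_{ij})$ once per pass. The order is arbitrary and may change between passes.
- In the **two-site model**, Alice holds $X$ and Bob holds $Y$, both in $\{0,\dots,2^B-1\}^{m\times n}$, and $A=X+Y$. They exchange messages and Bob outputs $U$. Only communication is charged. A word has $B$ bits, where $8\log_2m\le B\le2^m$.
- A **token stream** lists pairs $(i,j)$, each of which adds 1 to $A_{ij}$. The output is a function of the final memory state.

The following lemma is standard (compare [8, 21]).

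**Lemma 1.** *Let $U$ consist of the top $k$ left singular vectors of a matrix $S$. Then $\|A-UU^TA\|_F^2-\tau$ is at most*

*(a) $2k\|AA^T-SS^T\|_2$, and*

*(b) $k\|A-S\|_2^2$, if $S=\Pi A$ for an orthogonal projector $\Pi$.*

*Proof.* The quantity to be bounded is $\|A_k\|_F^2-\|U^TA\|_F^2$.

For (a), if $Q$ has $k$ orthonormal columns, then $\|Q^TA\|_F^2$ and $\|Q^TS\|_F^2$ differ by at most $k\|AA^T-SS^T\|_2$. Apply this to $U$ and to the optimal $Q$.

For (b), the identity $A^TA=S^TS+(A-S)^T(A-S)$ gives $\|A_k\|_F^2\le\|S_k\|_F^2+k\|A-S\|_2^2$. A left singular vector $u$ of $S$ with nonzero singular value satisfies $u^TA=u^TS$. Hence $\|U^TA\|_F^2\ge\|S_k\|_F^2$. □

We also use the theorem of Batson, Spielman and Srivastava [2]. Let $H_1,\dots,H_t$ be rank one positive semidefinite $d\times d$ matrices with sum $H$, and let $0<\gamma<1$. A deterministic polynomial-time algorithm finds weights $w_i\ge0$, of which $O(d/\gamma^2)$ are nonzero, such that

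$$(1-\gamma)H\preceq\sum_iw_iH_i\preceq(1+\gamma)H .\tag{2}$$

On a stream, (2) is obtained by *merge-and-reduce* [16]. Apply the theorem at each node of a binary tree over the stream, with accuracy $\Theta(\gamma/\log t)$, and keep one list per level. This stores $O(d\gamma^{-2}\log^3t)$ terms.

Finally, an $m\times n$ standard Gaussian matrix $G$ satisfies $\mathbb E\|G\|_2\le\sqrt m+\sqrt n$ [19] and $\mathbb E\|G\|_F\ge\sqrt{mn}/2$. A chi-square variable with $\nu$ degrees of freedom is below $\nu/2$ with probability at most $e^{-\nu/16}$.

## 3 Algorithms

### 3.1 Whole Entries

The algorithm keeps a low-rank matrix $L$ in factored form and repeatedly looks for the dominant directions of $R=A-L$. The difficulty is that the stream never reveals where the zeros of $A$ are, although the residual at those positions may be large.

As in [21], we begin by measuring lengths. We use them to decide which entries are too large to matter. Given $F=\|R\|_F>0$ and a parameter $\delta$, set

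$$a_i=\Big\lfloor\frac{\sqrt m\,|R^{(i)}|}{F}\Big\rfloor+1,\qquad b_j=\Big\lfloor\frac{\sqrt m\,|R_{(j)}|}{F}\Big\rfloor+1,\qquad h_{ij}=\frac{a_ib_jF}{\delta m}.\tag{3}$$

Let $\mathrm{cut}_{ij}(x)=x$ if $|x|\le h_{ij}$, and $0$ otherwise.

An *item* $(i,j,x)$ adds $x$ to position $(i,j)$. We associate with it the matrix

$$H(i,j,x)=|x|\,zz^T,\qquad z=\sqrt{b_j/a_i}\;e_i+\mathrm{sgn}(x)\sqrt{a_i/b_j}\;e_{m+j}\in\mathbb R^{m+n}.$$

Reweighting $H(i,j,x)$ amounts to rescaling $x$. Thus merge-and-reduce turns a long list of items into a short one. The algorithm is shown in Figure 1.

> **Input:** an entry stream of $A$, and $k,\varepsilon$.
> **Output:** $U$.
>
> - Set $\theta=\sqrt{\varepsilon/(4k)}$, $\delta=\theta/9$ and $L=0$. Let $W$ be empty.
> - Repeat $2k+1$ times, writing $R=A-L$:
>   - *Pass 1.* Compute the row and column lengths of $R$, and $F$. Leave the loop if $F=0$.
>   - *Pass 2.* Run merge-and-reduce with $\gamma=\delta^2/48$. For every position, feed it the value $\mathrm{cut}_{ij}(-L_{ij})$. For every streamed entry, also feed it $\mathrm{cut}_{ij}(A_{ij}-L_{ij})-\mathrm{cut}_{ij}(-L_{ij})$. Let $\tilde R$ be the sum of the resulting items.
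>   - Start with an empty $V$. Find a unit vector $v\perp V$ with $|\tilde Rv|\ge\frac12\|\tilde R(I-VV^T)\|_2$. If $|\tilde Rv|\ge3\delta F$, append it to $V$ and search again. Otherwise, or once $V$ spans $\mathbb R^n$, stop.
>   - *Pass 3.* Compute $AV$. Extend $W$ to an orthonormal basis for the columns of $[W,AV]$.
>   - *Pass 4.* Compute $W^TA$ and set $L=W(W^TA)$.
> - Return the top $k$ left singular vectors of $L$.

**Figure 1.** Deterministic LSI on an entry stream.

### 3.2 Two Sites

When entries are split between sites, lengths are no longer available. Instead, Alice sends a fingerprint $\chi(X)$ with the property

$$\chi(X)=\chi(X')\ \Longrightarrow\ \ell\,\|X-X'\|_2^2\le\|X-X'\|_F^2 .\tag{4}$$

In words, the difference of two matrices with the same fingerprint has no dominant direction. Lemma 3 constructs such a map. The protocol is shown in Figure 2.

> **Input:** $X$ at Alice, $Y$ at Bob, and $k,\varepsilon$.
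> **Output:** $U$ at Bob.
>
> - Set $d=\lceil18k/\varepsilon\rceil$ and $\ell=2k+4d$. If $\ell>n$, Alice sends $X$ and Bob solves the problem exactly.
> - Otherwise Alice sends $\chi(X)$.
> - Among all $\hat X$ with this fingerprint, Bob chooses one minimising $\tau_k(\hat X+Y)$. He sets $\hat A=\hat X+Y$.
> - Let $V$ hold the top $k+d$ right singular vectors of $\hat A$. Bob sends a rounding $V'$ with $\|\hat A\|_2\|V-V'\|_2\le d^{-1/2}$. Alice returns $XV'$.
> - Let $P$ project onto the column space of $V'$. Bob forms $S=AP+\hat A(I-P)$ and returns its top $k$ left singular vectors.

**Figure 2.** Deterministic LSI at two sites.

## 4 Analysis

**Theorem 1.** *The algorithm of Figure 1 returns an $\varepsilon$-solution for every $A$. It makes at most $8k+4$ passes, stores $O(m(k/\varepsilon)^2\log^3m)$ numbers, and runs in polynomial time in exact arithmetic.*

**Theorem 2.** *The protocol of Figure 2 returns an $\varepsilon$-solution for every $X$ and $Y$. It uses at most three messages and $O(Bm\min\{n,\sqrt{nk/\varepsilon}\})$ bits.*

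### 4.1 Error Bound

**Lemma 2.** *In each round of Figure 1, $V$ has at most $\delta^{-2}$ columns, and $\|R(I-VV^T)\|_2\le8\delta F$.*

*Proof.* For a list of items, the sum $H$ of the associated matrices has diagonal entries

$$\sum_{\text{items in row }i}|x|\frac{b_j}{a_i}\qquad\text{and}\qquad\sum_{\text{items in column }j}|x|\frac{a_i}{b_j}.$$

Its upper right block is the sum of the items. Call the largest diagonal entry the *load* $\Lambda$. Each $H(i,j,x)$ is at most twice its diagonal in the semidefinite order, so $0\preceq H\preceq2\Lambda I$. Hence $\|H-\Lambda I\|_2\le\Lambda$, and the sum of the items has spectral norm at most $\Lambda$.

First apply this to the entries with $|R_{ij}|>h_{ij}$. Their contribution in row $i$ is at most

$$\sum_j\frac{R_{ij}^2}{h_{ij}}\cdot\frac{b_j}{a_i}=\frac{\delta m\,|R^{(i)}|^2}{a_i^2F}\le\delta F,$$

and the same holds for columns. Therefore $\|R-\mathrm{cut}(R)\|_2\le\delta F$.

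Next apply it to the items of Pass 2, whose sum is $\mathrm{cut}(R)$. Their absolute values at position $(i,j)$ total at most $3h_{ij}$. By (3), both $\sum_ia_i^2$ and $\sum_jb_j^2$ are at most $4m$. So the load is at most $12F/\delta$, and (2) gives

$$\|\mathrm{cut}(R)-\tilde R\|_2\le24\gamma F/\delta=\delta F/2 .\tag{5}$$

In particular $\|R-\tilde R\|_2\le2\delta F$.

Each appended vector thus has $|Rv|\ge\delta F$. These vectors are orthonormal, so there are at most $\delta^{-2}$ of them. At termination $\|\tilde R(I-VV^T)\|_2\le6\delta F$, which gives the claim. □

*Proof of the error bound in Theorem 1.* Consider one round, and let $P$ project onto the span of $V$. We use only the inequality

$$\|R(I-P)\|_2\le\theta F .\tag{6}$$

The next residual is $R'=(I-Q)R$, where $Q$ projects onto the range of $RP$. Since $R'P=0$ and $\tau_k(R')\le\tau$, we get

$$\|R'\|_2\le\theta F,\qquad\|R'\|_F^2\le\tau+k\theta^2F^2\le\tau+F^2/4 .\tag{7}$$

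On its own, (7) would need a number of rounds depending on $\|A\|_F^2/\tau$. To avoid this, we show that

$$\tau_{j-1}(R')\le3\,\tau_j(R)\qquad(1\le j\le k).\tag{8}$$

If $F^2\le2\tau_j(R)$, this is immediate. Otherwise, let $(\sigma,u_1,v_1)$ be the top singular triplet of $R$. From $F^2\le j\sigma^2+\tau_j(R)$ we get $F^2\le2k\sigma^2$. Put $v=Pv_1$. Since $\sigma v_1^T(I-P)=u_1^TR(I-P)$,

$$1-|v|^2\le\theta^2F^2/\sigma^2\le1/2 .$$

Let $G=I-vv_1^T/|v|^2$. As $R'v=0$, we have $R'=(I-Q)RG$. As $v_1^TG=0$, the matrix $R_jG$ has rank at most $j-1$. The remainder $E=R-R_j$ satisfies $Ev_1=0$, so

$$\|EG\|_F^2=\|E\|_F^2+\frac{|Ev|^2}{|v|^4}\le3\|E\|_F^2 .$$

This proves (8).

By (8), the squared residual is at most $3^k\tau$ after $k$ rounds. By (7), it is at most $\frac43\tau+(\frac34)^k\tau\le3\tau$ after $k$ more. After the last round, $k\|A-L\|_2^2\le3k\theta^2\tau\le\varepsilon\tau$. This also holds if the loop ends early with $L=A$. Lemma 1(b) completes the proof. □

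*Proof of the error bound in Theorem 2.* Assume $\ell\le n$ and let $Z=\hat X-X$. If $Z=0$, then $S=A$ and the output is optimal. Suppose that $Z\ne0$.

The true $X$ is among Bob's candidates, so $\tau_k(\hat A)\le\tau$. The triangle inequality then gives $\tau_{2k}(Z)\le4\tau$. By (4),

$$\ell\|Z\|_2^2\le\|Z\|_F^2\le2k\|Z\|_2^2+4\tau ,$$

so $\|Z\|_2^2\le\tau/d$. Since $Z$ is a nonzero integer matrix, it follows that $\tau\ge1$.

We also have $\sigma_{k+d+1}(\hat A)^2\le\tau/d$. Hence

$$\|\hat A(I-P)\|_2\le\|\hat A-\hat AVV'^T\|_2\le2\sqrt{\tau/d},\qquad\|A(I-P)\|_2\le3\sqrt{\tau/d}.$$

Now $AA^T-SS^T=A(I-P)A^T-\hat A(I-P)\hat A^T$ is a difference of positive semidefinite matrices. Its norm is therefore at most $9\tau/d$. By Lemma 1(a), the excess error is at most $18k\tau/d\le\varepsilon\tau$. □

### 4.2 Computational Complexity

The cost of the protocol rests on the fingerprint. We round $X$ to a nearby centre and hash that centre. The cells are chosen to be narrow in the spectral norm but wide in the Frobenius norm, so that a small Frobenius ball meets few of them.

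**Lemma 3.** *For $1\le\ell\le n$, there is a map $\chi$ on $\{0,\dots,2^B-1\}^{m\times n}$ that satisfies (4) and has length $O(Bm\sqrt{n\ell})$ bits.*

*Proof.* Let $N=mn$. For each $r>0$ we construct a map $\chi_r$ of length $O(m\sqrt{n\ell})$ such that

$$\chi_r(X)=\chi_r(X')\ \text{ and }\ \|X-X'\|_F\le r\quad\Longrightarrow\quad\|X-X'\|_2\le\frac r{2\sqrt\ell}.\tag{9}$$

Concatenate these maps over the $O(B)$ powers of two between $1$ and $2^{B+1}\sqrt N$. For $X\ne X'$, one of these powers satisfies $r/2<\|X-X'\|_F\le r$, and (4) follows.

*Cells.* Put $\rho=r\sqrt{n/\ell}/32$ and

$$K=\{Z:\ \|Z\|_F\le\rho,\ \ \|Z\|_2\le8\rho/\sqrt n\}.$$

The length and direction of a Gaussian matrix are independent. So a uniformly random unit direction has expected spectral norm $\mathbb E\|G\|_2/\mathbb E\|G\|_F\le4/\sqrt n$. By Markov's inequality, $K$ has at least half the volume of the Frobenius ball of radius $\rho$.

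*Centres.* Let $\lambda=\ln(4\cdot2^{BN})$ and $\Delta=6\lambda(1+r/\rho)^N$. Draw centres from a Poisson process on $\mathbb R^N$ of intensity $\lambda/\mathrm{vol}(K)$. The *list* of $X$ is the set of centres within Frobenius distance $\rho+r$ of $X$.

For a fixed $X$, the set $X+K$ contains no centre with probability $e^{-\lambda}$. The size of its list is Poisson with mean at most $\Delta/3$. It exceeds $\Delta$ with probability at most $e^{(e-1)\Delta/3-\Delta}\le e^{-\lambda}$. By a union bound over the $2^{BN}$ inputs, we can fix the centres so that every $X$ has a centre $c(X)\in X+K$ and a list of size at most $\Delta$.

*Hashing.* A random map from the centres to $\lceil\Delta^2\rceil$ labels is injective on a given list with probability at least $1/2$. So there are maps $g_0,\dots,g_{BN}$ such that, for every $X$, some $g_t$ is injective on the list of $X$. Define $\chi_r(X)=(t,g_t(c(X)))$, using the least such $t$. Its length is

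$$O(\log(BN)+Nr/\rho)=O(m\sqrt{n\ell}).$$

Under the hypotheses of (9), both $c(X)$ and $c(X')$ are on the list of $X$, and they have the same label. So they are equal, and $\|X-X'\|_2\le16\rho/\sqrt n=r/(2\sqrt\ell)$. □

*The cost in Theorem 2.* If $\ell>n$, then $n=O(k/\varepsilon)$ and sending $X$ is within the bound. Otherwise Lemma 3 bounds the first message. The entries of $V'$ and $XV'$ need $O(B)$ bits each. So the other two messages take $O(Bm\ell)=O(Bm\sqrt{n\ell})$ bits. □

*The cost in Theorem 1.* In Pass 1, start from the squared lengths of $L$. For each streamed entry, add $A_{ij}^2-2A_{ij}L_{ij}$ to the counters of its row and column.

Pass 2 processes at most $2mn$ items and stores $O(m\delta^{-4}\log^3m)$ of them. The algorithm of [2] needs only products and linear solves with positive semidefinite combinations of the stored terms. Conjugate gradients performs these solves within the same memory.

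Each vector $v$ is found by running $O(\log n)$ power iterations from each of the $n$ coordinate vectors in turn. One of these starts has squared overlap at least $1/n$ with the top singular vector.

The basis $W$ has $O(k\delta^{-2})=O(k^2/\varepsilon)$ columns. The last step is an eigen-decomposition of that order, which we treat as exact, as in [21]. Since $\delta^{-2}=O(k/\varepsilon)$, the bounds follow. □

The stored numbers need not be long. For $B$-bit integer input, round $V$ to within $\delta$ in the spectral norm. This preserves (6), because $\theta=9\delta$. Store the accumulated columns of $AV$ and $A^TAV$, which are integral after scaling and determine $L$. The entries of $L$ and the squared lengths are then rationals whose common denominator is the square of a Gram determinant of order $O(k^2/\varepsilon)$. Finally, round item values to multiples of $F(\delta/m)^{c}$, for a large constant $c$. There are polynomially many roundings, so their total effect fits in the slack $\delta F/2$ left after (5). The state carried between stream items then has $Bm\cdot\mathrm{poly}(k/\varepsilon,\log m)$ bits.

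## 5 Lower Bounds

Throughout this section, $2\le k\le n/2$ and $m\ge32$.

**Theorem 3.** *Every deterministic two-site protocol that always returns an $\varepsilon$-solution, with any number of messages, communicates at least*

$$2^{-17}Bm\min\{n,\sqrt{nk/\varepsilon}\}-2$$

*bits on some input.*

**Theorem 4.** *Let $\varepsilon>0$ be arbitrary. Suppose that a deterministic $q$-pass algorithm with $\Gamma$ bits of memory returns an $\varepsilon$-solution on all token streams of length at most $19(mn)^7$. Then*

$$2q\Gamma+1\ge\frac{mn}{256(1+\varepsilon)}.$$

Both proofs use the same matrices. Put

$$\kappa=k-1,\qquad m'=m-\kappa,\qquad n'=n-\kappa,\qquad N=m'n'.$$

Let $J$ be the $m'\times n'$ all-ones matrix, and let $C=I-\mathbf 1\mathbf 1^T/m'$. For $t>0$ consider the block diagonal matrix

$$A(Z)=(tJ+Z)\oplus I_\kappa .$$

The matrix $A(0)$ has rank exactly $k$, so every $\varepsilon$-solution for it spans its column space. On $A(Z)$, that same output has squared error $\|CZ\|_F^2$.

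Let $T$ be any set of $\kappa$ columns of $Z$, with complement $\bar T$. Projecting onto the span of $\mathbf 1$ and the columns $Z_T$ shows that $\tau_k(A(Z))\le\|CZ_{\bar T}\|_F^2+\kappa$. Thus, if one output is correct for both $A(0)$ and $A(Z)$, then

$$\|CZ_T\|_F^2\le\varepsilon\|Z_{\bar T}\|_F^2+(1+\varepsilon)\kappa\qquad\text{whenever }|T|=\kappa .\tag{10}$$

It is therefore not enough to find two inputs that the algorithm confuses. Their difference must also be concentrated on a few columns.

### 5.1 Two Sites

*Proof of Theorem 3.* Suppose the protocol sends at most $\Gamma$ bits, and let $M=2^B$. For $X,X'\in\{0,\dots,M-1\}^{m'\times n'}$, give Alice $X\oplus0$ and give Bob $((M-1)J-X')\oplus I_\kappa$. The sum is $A(X-X')$, with $t=M-1$.

Among the inputs with $X'=X$, some transcript is shared by a set $\mathcal F$ of at least $2^{-\Gamma}M^N$ matrices. For $X,X'\in\mathcal F$, the mixed input $(X,X')$ produces that same transcript. Bob cannot distinguish it from $(X',X')$. Hence (10) holds for all $Z\in\mathcal F-\mathcal F$.

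Put

$$D=m'\kappa,\qquad s=2^{-15}\min\{N,\sqrt{ND/\varepsilon}\}.$$

We assume $(\Gamma+2)/B\le s$ and derive a contradiction. This suffices, since $m'\ge m/2$, $n'\ge n/2$ and $\kappa\ge k/2$.

*Step 1: choosing a scale.* For $x\in\mathbb R^{m'\times n'}$, let $p(x)$ be a nearest point of $\mathcal F$, with ties broken by a fixed order. Write $e(x)=x-p(x)$ and $d(x)=\|e(x)\|_F$, and define

$$\Phi(\beta)=\int e^{-\beta d(x)^2}dx .$$

The unit cubes centred at the points of $\mathcal F$ give $\Phi(1/N)\ge e^{-1/4}|\mathcal F|$. On the other hand, $d(x)$ is at least the distance from $x$ to $[0,M]^N$. Since $M\ge m^8\ge\pi N^3$,

$$\Phi\big(1/(NM)\big)\le\big(M+\sqrt{\pi NM}\big)^N\le eM^N .$$

So $B$ successive halvings of $\beta$ increase $\Phi$ by a factor of at most $e^{\Gamma+2}$. We can therefore fix $\beta\le1/N$ with $\Phi(\beta/2)\le e^s\Phi(\beta)$.

Let $f=e^{-\beta d^2/2}/\sqrt{\Phi(\beta)}$, and let $\mu$ be the probability measure with density $f^2$. By the choice of $\beta$ and Jensen's inequality,

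$$\mathbb E_\mu e^{\beta d^2/2}\le e^s,\qquad\mathbb E_\mu\,\beta d^2\le2s .\tag{11}$$

*Step 2: moving to $\mathcal F$ barely changes a given set of columns.* We claim that, for every $T$ of size $\kappa$,

$$\mathbb E_\mu\exp\big(\beta\|e(x)_T\|_F^2/2\big)\le2^{D/2}.\tag{12}$$

Let $z$ be a matrix supported on the columns $T$, with independent $\mathcal N(0,1/(2\beta))$ entries there. Gaussian convolution gives, for every matrix $y$,

$$\exp\big(-\tfrac\beta2\|y_T\|_F^2-\beta\|y_{\bar T}\|_F^2\big)=2^{D/2}\,\mathbb E_z\exp\big(-\beta\|y-z\|_F^2\big).$$

Take $y=e(x)$. Since $\|e(x)-z\|_F\ge d(x-z)$, the right side is at most $2^{D/2}\,\mathbb E_ze^{-\beta d(x-z)^2}$. Integrating over $x$ and dividing by $\Phi(\beta)$ proves (12).

Call $x$ *good for $T$* if

$$\beta d(x)^2\le2s+2D\qquad\text{and}\qquad\beta\|e(x)_T\|_F^2\le4D .$$

By (11), (12) and Markov's inequality, the points that are not good for $T$ have $\mu$-measure at most $2e^{-D}$.

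*Step 3: a long jump within a few columns.* Let $\lambda=N/(64s)$, so that $\lambda\ge512$. Choose $T$ uniformly among sets of $\kappa$ columns. Let $w$ have independent $\mathcal N(0,\lambda/\beta)$ entries in those columns and zeros elsewhere.

The function $d$ is 1-Lipschitz, so $|\nabla f|\le\beta df$ almost everywhere. By (11), $\int|\nabla f|^2\le2\beta s$. Let $\hat f$ be the unitary Fourier transform of $f$, so that $|\hat f|^2$ is a probability density. By Plancherel's theorem and Jensen's inequality,

$$\begin{aligned}
\mathbb E_{T,w}\int f(x)f(x+w)\,dx
&=\int|\hat f(\xi)|^2\;\mathbb E_T\exp\Big(-\frac{\lambda\|\xi_T\|_F^2}{2\beta}\Big)d\xi\\
&\ge\exp\Big(-\frac{\lambda\kappa}{2\beta n'}\int|\nabla f|^2\Big)\\
&\ge\exp(-\lambda\kappa s/n')=e^{-D/64}.
\end{aligned}\tag{13}$$

The variable $\beta\|Cw\|_F^2/\lambda$ is chi-square with $(m'-1)\kappa\ge D/2$ degrees of freedom. For each $w$, the integral on the left of (13) is at most 1. So the jumps with $\beta\|Cw\|_F^2<\lambda D/4$ contribute at most $e^{-D/32}$.

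By the Cauchy–Schwarz inequality and Step 2, the cases in which $x$ or $x+w$ is not good for $T$ contribute at most $2\sqrt{2e^{-D}}\le3e^{-D/2}$.

As $D\ge16$, we have $e^{-D/32}+3e^{-D/2}<e^{-D/64}$. Hence there are $T$, $w$ and $x$ such that both $x$ and $x+w$ are good for $T$, and $\beta\|Cw\|_F^2\ge\lambda D/4$.

*Step 4: the contradiction.* Consider

$$Z=p(x+w)-p(x)=w-e(x+w)+e(x)\ \in\ \mathcal F-\mathcal F .$$

By the triangle inequality,

$$\sqrt\beta\,\|CZ_T\|_F\ge\tfrac12\sqrt{\lambda D}-4\sqrt D\ge\tfrac14\sqrt{\lambda D},\qquad\beta\|Z_{\bar T}\|_F^2\le8(s+D).$$

Substituting in (10), and using $\varepsilon\le1$ and $\beta\kappa\le D$, gives

$$\lambda D/16\le8\varepsilon s+10D .$$

Since $\lambda\ge512$, this implies $\lambda D/32\le8\varepsilon s$. Equivalently, $s^2\ge2^{-14}ND/\varepsilon$. This contradicts the definition of $s$. □

Two sites can simulate a streaming algorithm by exchanging its memory state. So Theorem 3 also shows that the nearly linear memory of Theorem 1 is impossible once each entry may arrive in just two pieces.

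### 5.2 Token Streams

*Proof of Theorem 4.* Let $\eta=1/(3N^2)$ and $t=9N^6$. Take matrices $X_p,X'_p\in\{0,1\}^{m'\times n'}$ for $p=1,\dots,t$. The stream has $2t$ segments, which list the ones of

$$X_1,\ \ J-X'_1,\ \ \dots,\ \ X_t,\ \ J-X'_t .$$

The last segment also lists the block $I_\kappa$. The stream has length at most $19(mn)^7$ and represents $A(Z)$, where $Z=\sum_p(X_p-X'_p)$.

Record the memory at the end of every segment in every pass. This record has $2tq\Gamma$ bits. Fix the most frequent record among the inputs with $X'_p=X_p$ for all $p$. Let $\mathcal F_p$ be the set of $X$ such that the segments $X$ and $J-X$, placed as the $p$-th pair, make the recorded transitions in every pass.

These inputs have the chosen record exactly when $X_p\in\mathcal F_p$ for all $p$. Writing $|\mathcal F_p|=2^{N-s_p}$, we get $\sum_ps_p\le2tq\Gamma$. Arbitrary choices $X_p,X'_p\in\mathcal F_p$ also produce this record, and hence the same output. So (10) holds for all $Z\in\sum_p(\mathcal F_p-\mathcal F_p)$.

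*Each $\mathcal F_p$ is wide in most directions.* View matrices as vectors in $\mathbb R^N$. Let $\Sigma_p$ be the covariance of the uniform distribution on $\mathcal F_p$, and let $\bar x$ be its mean. Let $\Pi_p$ project onto the eigenvectors with eigenvalue at least $\eta^2$. We claim that $r=\mathrm{Tr}(I-\Pi_p)$ is at most $s_p+1$.

Assume $r\ge1$, and let the rows of $Q\in\mathbb R^{r\times N}$ be an orthonormal basis of $\ker\Pi_p$. Choose an $r\times r$ submatrix $Q_0$ of largest absolute determinant. By Cramer's rule, the entries of $Q_0^{-1}Q$ lie in $[-1,1]$, so $\|Q_0^{-1}\|_2\le N$. Thus two distinct binary vectors that agree outside the $r$ chosen coordinates satisfy $|Q(x-x')|\ge1/N$.

By Markov's inequality, at least half of $\mathcal F_p$ satisfies

$$|Q(x-\bar x)|\le\eta\sqrt{2N}<1/(2N).$$

Such points are determined by their other $N-r$ coordinates. Hence $|\mathcal F_p|/2\le2^{N-r}$, which proves the claim.

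*Averaging produces one large entry.* Let $\bar\Pi=\frac1t\sum_p\Pi_p$. Then $0\preceq I-\bar\Pi\preceq I$ and $\mathrm{Tr}(I-\bar\Pi)\le2q\Gamma+1$. So some coordinate vector $u$ satisfies

$$|(I-\bar\Pi)u|\le\rho,\qquad\text{where }\rho^2=(2q\Gamma+1)/N .$$

The range of a random variable is at least its standard deviation. Therefore, for every $y$,

$$\max_{z\in\mathcal F_p-\mathcal F_p}\langle y,z\rangle\ge\sqrt{y^T\Sigma_py}\ge\eta|\Pi_py|\ge\langle y,\eta\Pi_pu\rangle .$$

It follows that $\eta\Pi_pu$ lies in the convex hull of $\mathcal F_p-\mathcal F_p$. Choose independent random $Z_p\in\mathcal F_p-\mathcal F_p$ with these means. Their sum has total variance at most $tN$. So some outcome $Z=\sum_pZ_p$ satisfies

$$\Big|\frac Z{t\eta}-u\Big|\le\rho+\frac{\sqrt{tN}}{t\eta}=\rho+N^{-1/2}\le2\rho .$$

Let $T$ contain the column of the coordinate $u$. As a matrix, $u$ satisfies $\|Cu\|_F\ge3/4$. If $\rho\le1/8$, dividing (10) by $(t\eta)^2$ gives

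$$\frac14\le4\varepsilon\rho^2+\frac{(1+\varepsilon)\kappa}{(t\eta)^2}\le5(1+\varepsilon)\rho^2 .$$

Whether or not $\rho\le1/8$, we obtain $\rho^2\ge1/(64(1+\varepsilon))$. Since $N\ge mn/4$, the theorem follows. □

For constant $q$ and $\varepsilon$, storing all $mn$ counters is thus optimal up to a logarithmic factor.

## 6 Related Work

Drineas, Kannan and Mahoney [8] gave randomised additive-error algorithms for entry streams, and Zhang and Zhu [21] gave the deterministic variant that prompted this work. Clarkson and Woodruff [5] obtained relative error under arbitrary updates. Boutsidis, Woodruff and Zhong [4] reduced the one-pass memory to $O(mk/\varepsilon)+\mathrm{poly}(k/\varepsilon)$ words. Both results use randomness. Frequent Directions [11] is deterministic and needs fewer passes and less memory than Theorem 1, but only for streams of complete rows or columns.

The model in which sites hold summands of $A$ is due to Kannan, Vempala and Woodruff [14]. With randomness, two sites need only $O(mk)+\mathrm{poly}(k/\varepsilon)$ words [4]. For square matrices and fixed $k,\varepsilon$, the lower bounds of [4, 14] are about $n$, and we know of no earlier deterministic upper bound below $n^2$. Theorems 2 and 3 close this gap.

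Zhang, Wainwright and Jordan [22] proved a quadratic deterministic lower bound for estimating generalised rank, when that rank is proportional to $n$. Deterministic linear sketches are known to fail for $\ell_2$ recovery of vectors [6], and Ganguly [10] proved a corresponding bound for one-pass algorithms on unrestricted streams with deletions. Theorem 4 allows many passes, and needs only insertions and polynomial stream length. Kamath, Price and Woodruff [13] proved an $\Omega(\sqrt n)$ deterministic bound for low-rank approximation of streams of sparse rows.

Several ingredients are borrowed.

- Entrywise sparsification goes back to Achlioptas and McSherry [1], with deterministic versions in [3, 23]. Writing entries as two-sparse semidefinite terms follows Zouzias [23]. Refining a residual over several passes follows Deshpande and Vempala [7].
- Rounding followed by hashing is the scheme of Wyner and Ziv [20], and the worst-case hashing step follows Orlitsky [17]. Random coverings of low multiplicity are due to Erdős and Rogers [9]. Partitions whose cells have few nearby neighbours are studied in [15, 18].
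- The integral $\Phi$ is a rescaled Wills functional in Hadwiger's form [12]. The sampling step in Theorem 4 is Maurey's empirical method [19].

## 7 Conclusions

The goal of Zhang and Zhu, deterministic LSI in linear memory, is attainable with relative error and up to logarithmic factors when entries arrive whole. It is unattainable once they are split. With two summands the exact communication cost is $\Theta(m\min\{n,\sqrt{nk/\varepsilon}\})$ words. On token streams with few passes, essentially the whole matrix must be stored.

Three questions remain open. The first is whether one pass suffices in Theorem 1. The second is whether Theorem 2 can be achieved with polynomial local computation, since our protocol uses exhaustive search. The third is the exact cost for three sites.
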